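# Data-Independent Equivalence of $f$-Divergence Regularizations in Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two $f$-divergence regularizations of empirical risk minimization are known to yield the same solution after a transformation of the empirical risk. That transformation depends on the dataset and on the reference measure, and it is available only once the original problem has been solved. This work shows that, with one auxiliary coordinate added to the model, a single transformation can serve all datasets and all reference measures. For bounded risks and up to any prescribed tolerance, the strictly convex differentiable regularizers split into three classes: (i) those that are not superlinear reproduce every $f$-divergence regularization; (ii) those that are superlinear, but do not grow like the relative entropy, reproduce precisely the superlinear ones; and (iii) those that grow like the relative entropy reproduce no member of the other two classes. For the $\chi^2$-divergence, a necessary and sufficient condition for exact equivalence is obtained. Without the auxiliary coordinate, only proportional divergences are equivalent.

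## I. Introduction

Empirical risk minimization (ERM) chooses a model according to its average loss on a training dataset. In its statistical form, the choice is a probability measure on the models, and overfitting is limited by penalizing departures from a reference measure. When the penalty is an $f$-divergence [1], the problem is called ERM with $f$-divergence regularization (ERM-$f$DR).

The form of the solution is well understood. It appears in [2] for finite sets of models, and in [3] and [4] under regularity conditions on $f$. Westerhout and Nguyen [5] give necessary and sufficient conditions for general convex $f$.

Daunas, Esnaola, Perlaza, and Poor proved that the choice of divergence can be traded for a transformation of the risk [4, Theorem 2]. Let $f$ and $g$ be strictly convex and differentiable. Then the $f$-regularized solution also solves the $g$-regularized problem in which each value $t$ of the empirical risk is replaced by
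$$
v(t)=-\lambda\,\dot g\Big(\dot f^{-1}\Big(-\frac{N_{Q,\boldsymbol z}(\lambda)+t}{\lambda}\Big)\Big)+\text{constant}. \tag{1}
$$
The sign in (1) is the one used in their proof. The number $N_{Q,\boldsymbol z}(\lambda)$ normalizes the $f$-regularized solution for the dataset $\boldsymbol z$, the reference measure $Q$, and the regularization factor $\lambda$.

This equivalence is taken up again in [6], applied to rewards in reinforcement learning in [7, Appendix H.2], and extended to optimal transport in [8]. It concerns one instance at a time. The normalization constant is the only unknown in the $f$-regularized solution, so evaluating (1) amounts to having solved the original problem. The analogous limitation is acknowledged in the conclusions of [8].

The present work reverses the order of the quantifiers: the transformation is fixed first, and it must then work for every dataset, reference measure, and set of models. The transformation may use an auxiliary coordinate whose reference measure is uniform. The results are as follows.

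- For bounded risks and an arbitrary tolerance, Theorem 1 determines which $g$ reproduce all convex $f$, and which reproduce all superlinear $f$. The function $f$ need not be strictly convex or differentiable, and the $f$-regularized problem need not have a solution.
- Theorem 2 shows that the auxiliary coordinate is necessary.
- Theorem 3 removes the bound on the risk when $g$ is not superlinear and $f$ is superlinear, strictly convex, and differentiable.
- Theorems 4 and 5 remove the tolerance. The first characterizes the functions $f$ that the $\chi^2$-divergence reproduces exactly. The second shows that an $\alpha$-divergence exactly reproduces all smooth $f$, on their natural range, if and only if $\alpha>1$.

Trading a regularizer for noise is a known idea in discrete choice, where the noise perturbs an unregularized maximization [9]–[11]. In particular, the marginal distribution model [10] generates separable regularizers from noise distributions. The question here is different, because the perturbed problem retains a prescribed regularizer $g$, and the answer depends on the growth of $g$.

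## II. Empirical Risk Minimization Problem

Consider a set of models $\mathcal M\subseteq\mathbb R^d$, a set of patterns $\mathcal X$, and a set of labels $\mathcal Y$. A model $\boldsymbol\theta$ predicts the label $h(\boldsymbol\theta,x)$ for the pattern $x$, and predictions are scored by a loss $\ell:\mathcal Y\times\mathcal Y\to[0,\infty)$. A dataset $\boldsymbol z=((x_1,y_1),\dots,(x_n,y_n))$ induces the empirical risk
$$
\mathsf L_{\boldsymbol z}(\boldsymbol\theta)=\frac1n\sum_{i=1}^n\ell(h(\boldsymbol\theta,x_i),y_i),
$$
which is assumed to be Borel measurable. In the proofs it is abbreviated to $L$.

An *instance* consists of these objects and a probability measure $Q$ on $\mathcal M$. It is *$B$-bounded* if $\mathsf L_{\boldsymbol z}\le B$.

Every finitely supported law on $[0,B]$ is the law of $\mathsf L_{\boldsymbol z}$ under $Q$ in some $B$-bounded instance. Indeed, let $Q$ be that law and $\mathcal M$ its support, and take $h(\theta,x)=\theta$, the absolute loss, and one data point with label $0$.

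## III. The ERM with $f$-Divergence Regularization and a Transformed Risk

### A. Preliminaries

**Definition 1 (Generators).** A *generator* is a convex function $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, extended to $0$ by its limit. For $P\ll Q$, it defines
$$
\mathsf D_f(P\|Q)=\int f\Big(\frac{dP}{dQ}\Big)\,dQ .
$$
A generator is *superlinear* if $f(x)/x\to\infty$ as $x\to\infty$. It is *regular* if it is strictly convex and differentiable.

Adding a multiple of $x-1$ to $f$ does not change $\mathsf D_f$. Regular generators are therefore normalized so that $\dot f(1)=0$. The limits of $\dot f$ at the ends of its domain are denoted by $\dot f(0)$ and $\dot f(\infty)$.

For regular $f$, let $\varphi:\mathbb R\to[0,\infty]$ be the inverse of $\dot f$, extended by $0$ on $(-\infty,\dot f(0)]$ and by $\infty$ on $[\dot f(\infty),\infty)$. The function $\varphi$ is continuous and nondecreasing, it is strictly increasing where it is finite and positive, and $\varphi(0)=1$. The same function for a regular generator $g$ is denoted by $\psi$.

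Throughout, a *solution* is a minimizer with finite objective value. The next lemma is known [4, Theorem 1], [5, Theorem 1 and Proposition 3]. A short proof is included for completeness.

**Lemma 1.** *Let $g$ be regular, let $\nu$ be a probability measure, and let $W$ be a real measurable function that is bounded below. Consider the minimization of $\int(Wp+g(p))\,d\nu$ over probability densities $p$. Every solution has the form $p=\psi(a-W)$, where $a\in\mathbb R$ satisfies*
$$
\int\psi(a-W)\,d\nu=1. \tag{2}
$$
*Conversely, if $W$ is bounded and (2) holds, then $\psi(a-W)$ is the unique solution. Equation (2) has a root if $W$ takes finitely many values. It has a root in $[0,B]$ if $0\le W\le B<\dot g(\infty)$.*

*Proof:* Let $p$ be a solution. Move a small mass from a set on which $p$ is bounded away from zero to another set, with $W$ and $p$ bounded on both. The one-sided derivative of the objective is nonnegative, which yields
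$$
\operatorname*{ess\,sup}_{\{p>0\}}\,(W+\dot g(p))\le\operatorname*{ess\,inf}\,(W+\dot g(p)).
$$
Both sides thus equal a real number $a$, and $p=\psi(a-W)$.

Conversely, $\psi(a-W)$ is the unique pointwise minimizer of $x\mapsto(W-a)x+g(x)$. Comparison with $x=1$ shows that its objective value is finite. The existence claims follow from the intermediate value theorem. ∎

**Definition 2.** A regular generator $g$ is *quasi-logarithmic* if there is $C\ge1$ such that, for all $1\le x\le y$,
$$
\frac1C\log\frac yx-C\le\dot g(y)-\dot g(x)\le C\log\frac yx+C. \tag{3}
$$

Such a generator is superlinear. Its derivative increases on large scales like that of the relative entropy.

### B. Problem Formulation

Given an instance, a generator $f$, and $\lambda>0$, the ERM-$f$DR problem is
$$
\min_{P\ll Q}\ \int\mathsf L_{\boldsymbol z}\,dP+\lambda\,\mathsf D_f(P\|Q), \tag{4}
$$
where $P$ ranges over probability measures. An *$\varepsilon$-solution* is a feasible $P$ whose objective value exceeds the infimum by at most $\varepsilon$.

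A *transformation* is a Borel function $v:[0,\infty)\times[0,1]\to\mathbb R$ that is bounded below. Let $\mu$ be the uniform probability measure on $[0,1]$. For a regular generator $g$, the transformed problem is
$$
\min_{\hat P\ll Q\otimes\mu}\ \int v(\mathsf L_{\boldsymbol z}(\boldsymbol\theta),u)\,d\hat P(\boldsymbol\theta,u)+\lambda\,\mathsf D_g(\hat P\|Q\otimes\mu). \tag{5}
$$
This is a $g$-regularized problem on $\mathcal M\times[0,1]$, with the same $\lambda$ as in (4). When it has a solution, the marginal of that solution on $\mathcal M$ is denoted by $P_v$. If $v$ does not depend on $u$, then (5) reduces to the transformed problem in [4].

**Definition 3 (Emulation).** The generator $g$ *emulates* $f$ if, for all $\lambda,B,\varepsilon>0$, there is one transformation $v$ such that, on every $B$-bounded instance, $P_v$ exists and is an $\varepsilon$-solution to (4). For given $\lambda$ and $B$, a transformation is *exact* if this holds with $\varepsilon=0$.

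Dividing the objectives by $\lambda$ shows that it suffices to treat $\lambda=1$, which is assumed in all proofs. In that case, define
$$
F_t(a)=\int_0^1\psi(a-v(t,u))\,du .
$$
By Lemma 1, whenever $P_v$ exists there is a real $a$, called the *normalizer*, such that
$$
\frac{dP_v}{dQ}=F_L(a)\qquad\text{and}\qquad\int F_L(a)\,dQ=1. \tag{6}
$$
For bounded $v$, a root of the second equation also guarantees that $P_v$ exists. Only the law of $v(t,\cdot)$ under $\mu$ enters (6). Transformations are therefore specified by these laws and realized by their quantile functions.

### C. Classification of the Regularizers

The following theorem is the main result.

**Theorem 1.** *Let $g$ be a regular generator.*

*(a) If $g$ is not superlinear, then it emulates every generator.*

*(b) If $g$ is superlinear and not quasi-logarithmic, then it emulates a generator $f$ if and only if $f$ is superlinear.*

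*(c) If $g$ is quasi-logarithmic, then every regular generator that it emulates is quasi-logarithmic. If $g(x)=x\log x-x+1$, then every such generator is a positive multiple of $g$.*

*In (a) and (b), the transformations can be chosen to take finitely many values.*

*Proof:* The theorem is the combination of Lemmas 3, 4, and 6 in Section IV. ∎

The regular generators in (a), (b), and (c) are said to form Classes I, II, and III, respectively. The next corollary is immediate.

**Corollary 1.** *Any two generators in Class I emulate each other, and so do any two generators in Class II. Two generators from different classes are never mutually emulating. A regular generator emulates all superlinear generators if and only if it is not quasi-logarithmic.*

The tolerance can also be placed on the solution itself.

**Corollary 2.** *Let $f$ be regular, let $g$ emulate $f$, and let $B<\lambda\dot f(\infty)$. For every $\rho>0$, there is one transformation $v$ such that, on every $B$-bounded instance, $P_v$ is within $\rho$ of the solution to (4) in total variation.*

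*Proof:* By Lemma 1, the solution has density $p^\star=\varphi(b-L)$ with $b\in[0,B]$. For $x\ge0$ and $|s|\le B$, let
$$
\Gamma(x,s)=f(x)-sx-\min_{y\ge0}\,(f(y)-sy).
$$
The density $p$ of an $\varepsilon$-solution satisfies $\int\Gamma(p,b-L)\,dQ\le\varepsilon$.

The function $\Gamma$ is lower semicontinuous and vanishes only at $x=\varphi(s)$. It therefore has a positive minimum $c$ on the compact set where $|x-\varphi(s)|=\rho$. Convexity in $x$ gives $|x-\varphi(s)|\le\rho+\rho\,\Gamma(x,s)/c$ everywhere. The choice $\varepsilon=c$ yields $\frac12\int|p-p^\star|\,dQ\le\rho$. ∎

### D. Examples

The six divergences studied in [4], and the $\alpha$-divergences, are classified as follows.

| Divergence | $\dot g(x)$ | Class |
|---|---|---|
| Reverse relative entropy | $1-1/x$ | I |
| Hellinger | $1-1/\sqrt x$ | I |
| Jensen–Shannon | $\log\frac{2x}{x+1}$ | I |
| $\chi^2$ | $2(x-1)$ | II |
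| Kullback–Leibler | $\log x$ | III |
| Jeffreys | $\log x+1-1/x$ | III |
| $\alpha$-divergence, $\alpha\ne1$ | $\frac{x^{\alpha-1}-1}{\alpha-1}$ | I if $\alpha<1$; II if $\alpha>1$ |

Class II lies on both sides of the relative entropy. It contains generators whose derivative equals $\log\log x$ for large $x$, as well as generators whose derivative equals $(\log x)^2$ for large $x$. These emulate each other, while the relative entropy emulates neither.

## IV. Analysis of the Transformations

### A. Construction of the Transformations

In view of (6), the aim is to make $F_t(a)$ close to $\varphi(b-t)$ for all $t$, under some increasing correspondence between $a$ and $b$. This correspondence can be chosen freely. The next lemma shows that, on a suitably uneven grid of values of $a$, translates of $\psi$ behave like step functions.

**Lemma 2.** *Let $g$ be regular and not quasi-logarithmic. Let $\eta_j\in(0,\frac12)$ and $Y_j\ge1$ be given for $0\le j\le N$. There exist $y_j\ge Y_j$ and $a_0<a_1<\dots<a_N<0$ such that*
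$$
\frac{\psi(a_i+\dot g(y_j))}{y_j}\in
\begin{cases}
[1-\eta_j,\,1], & i\ge j,\\
[0,\,\eta_j], & i<j.
\end{cases} \tag{7}
$$
*If $g$ is not superlinear, the same holds for infinite sequences.*

*Proof:* Define
$$
S_j(y)=\dot g(y)-\dot g((1-\eta_j)y),\qquad T_j(y)=\dot g(y)-\dot g(\eta_jy),
$$
so that $0<S_j<T_j$. It suffices to find $y_j\ge Y_j$ with
$$
T_j(y_j)\le S_{j-1}(y_{j-1})\qquad\text{for all }j\ge1. \tag{8}
$$
Indeed, set $a_j=-S_j(y_j)$. Then $a_{j-1}\le-T_j(y_j)<a_j<0$. The nondecreasing function $a\mapsto\psi(a+\dot g(y_j))/y_j$ takes the values $\eta_j$, $1-\eta_j$, and $1$ at $-T_j(y_j)$, $a_j$, and $0$, respectively. This proves (7).

At least one of the following two statements holds:
$$
\limsup_{y\to\infty}\,(\dot g(2y)-\dot g(y))=\infty; \tag{9}
$$
$$
\liminf_{y\to\infty}\,(\dot g(Ry)-\dot g(y))=0\quad\text{for every }R>1. \tag{10}
$$
Suppose that both fail. Since $\dot g$ is continuous and strictly increasing, $\dot g(2y)-\dot g(y)$ is then bounded on $[1,\infty)$, and for some $R$ the difference $\dot g(Ry)-\dot g(y)$ is bounded away from zero there. Summing along geometric progressions gives (3), a contradiction.

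Under (9), $\limsup_{y\to\infty}S_j(y)=\infty$, because $[y,2y]$ is covered by a fixed number of intervals of the form $[(1-\eta_j)y',y']$. Then (8) is met by choosing $y_N,y_{N-1},\dots,y_0$ in this order.

Under (10), $\liminf_{y\to\infty}T_j(y)=0$. Then (8) is met by choosing $y_0,y_1,\dots$ in this order, and the selection can continue indefinitely. Finally, (10) holds whenever $\dot g(\infty)<\infty$. ∎

**Lemma 3.** *Let $g$ be regular and not quasi-logarithmic, and let $f$ be a generator. If $f$ is superlinear or $g$ is not superlinear, then $g$ emulates $f$ with transformations that take finitely many values.*

*Proof:* Fix $B>0$ and $\delta>0$. The proof has four steps.

*Step 1: Reduction to a regular generator.* Every real convex function on an open convex subset of a Euclidean space is a uniform limit, on that whole set, of smooth convex functions [12]. Take a smooth convex $f_1$ with $|f_1-f|\le\delta$ on $(0,\infty)$, and put
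$$
f_2(x)=f_1(x)-f_1(1)+\delta(1-\sqrt x)^2 .
$$
The generator $f_2$ is regular, $\dot f_2(0)=-\infty$, and $f_2$ is superlinear if and only if $f$ is. Since $|f_2(x)-f(x)|\le\delta(3+x)$, the two divergences are either both infinite or differ by at most $4\delta$. Thus a $4\delta$-solution for $f_2$ is a $12\delta$-solution for $f$.

It therefore suffices to produce $4\delta$-solutions when $f$ is regular and $\dot f(0)=-\infty$. In this case $\varphi>0$ everywhere.

*Step 2: Definition of $v$.* For $t\in[0,B]$ and integer $j$, let
$$
\hat t=\delta\lfloor t/\delta\rfloor,\qquad \varphi_j(t)=\varphi((j-1)\delta-\hat t\,).
$$
Fix $N$ with $(N-2)\delta\ge B$. The quantities $\varphi_j(t)$ with $0\le j\le N$ take finitely many values, and $\varphi_0(t)<1$. Let $H\ge1$ bound those values that are finite. Choose $\eta\in(0,\frac12)$ so small that, whenever $0\le j\le N$ and $\varphi_j(t)<\infty$,
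$$
\varphi_{j-1}(t)\le(1-\eta)\varphi_j(t),\qquad \varphi_j(t)+\eta(H+2)\le\varphi_{j+1}(t). \tag{11}
$$
Apply Lemma 2 with $\eta_j=\eta$ and $Y_j=2H$.

Set $w_0(t)=\varphi_0(t)$. For $1\le j\le N$ with $\varphi_j(t)<\infty$, set $w_j(t)=\varphi_j(t)-\varphi_{j-1}(t)$. These weights sum to at most $H$. Let $-v(t,\cdot)$ have the following law.

1. It equals $\dot g(y_j)$ with probability $w_j(t)/y_j$, for each $j$ at which $w_j(t)$ is defined. These probabilities sum to at most $\frac12$.
2. Suppose that there is a first index $m\le N$ with $\varphi_m(t)=\infty$. Then $f$ is not superlinear, so $\dot g(\infty)<\infty$ by hypothesis. In this case the value $\dot g(\infty)-a_m$ receives a probability $\pi_m\in(0,\frac12]$ such that $\pi_m\,\psi(\dot g(\infty)-a_m+a_{m-1})\le\eta$.
3. It equals $\dot g(\eta)$ with the remaining probability.

For $t>B$, set $v=0$. The transformation takes finitely many values and does not depend on the instance.

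*Step 3: Bounds on the grid.* For $0\le i\le N$,
$$
(1-\eta)\varphi_i(t)\le F_t(a_i)\le\varphi_i(t)+\eta(H+2). \tag{12}
$$
If $\varphi_i(t)=\infty$, then $i\ge m$, and item 2 gives $F_t(a_i)=\infty$. Otherwise, by (7), an index $j\le i$ in item 1 contributes between $(1-\eta)w_j(t)$ and $w_j(t)$, and an index $j>i$ contributes at most $\eta w_j(t)$. Item 2, if present, contributes at most $\eta$ because $i<m$. Item 3 contributes at most $\eta$ because $a_i<0$. This proves (12). Together with (11), it gives
$$
\varphi_{i-1}(t)\le F_t(a_i)\le\varphi_{i+1}(t). \tag{13}
$$

*Step 4: Near-optimality.* Consider any $B$-bounded instance. By Lemma 1, $P_v$ exists. Let $a$ be its normalizer. From (13),
$$
F_t(a_0)\le\varphi_1(t)\le1\le\varphi_{N-1}(t)\le F_t(a_N)\qquad\text{for all }t\in[0,B].
$$
The integral in (6) is nondecreasing in $a$, and strictly increasing where it is finite and positive. Hence $a\in[a_i,a_{i+1}]$ for some $i<N$.

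The density $p=F_L(a)$ is finite almost surely, and (13) gives $\varphi_{i-1}(L)\le p\le\varphi_{i+2}(L)$. It follows that
$$
|L+\dot f(p)-i\delta|\le2\delta\qquad Q\text{-almost surely}. \tag{14}
$$
This includes the case $\varphi_{i+2}(L)=\infty$, because $\dot f(p)<\dot f(\infty)$.

For any density $p'$, convexity gives
$$
Lp'+f(p')\ge Lp+f(p)+(L+\dot f(p))(p'-p).
$$
Since $\int(p'-p)\,dQ=0$ and $\int|p'-p|\,dQ\le2$, the last term has integral at least $-4\delta$ by (14). Thus $P_v$ is a $4\delta$-solution. ∎

### B. Necessary Conditions

**Lemma 4.** *If a regular superlinear generator $g$ emulates a generator $f$, then $f$ is superlinear.*

*Proof:* Otherwise, there is $C>0$ with $f(x)\le C(1+x)$ for $x\ge\frac12$. Take $B>4C+2$ and a transformation $v$ for the tolerance $\varepsilon=1$. Consider two models, with risks $0$ and $B$ and reference probabilities $q\le\frac12$ and $1-q$. The average of $Q$ and the point mass at the first model has objective value at most $B/2+2C<B-1$.

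By (6), the normalizer satisfies $F_B(a)\le2$. Since $F_B(a)\to\infty$ as $a\to\infty$, the normalizer is at most some $\bar a$ that does not depend on $q$. Hence $P_v$ gives the first model a probability of at most $q\,\psi(\bar a-\inf v)$. This tends to zero with $q$, because $\psi$ is finite. The expected risk of $P_v$ thus tends to $B$. As $\mathsf D_f\ge0$, this contradicts the tolerance. ∎

The remaining necessary conditions use the following instances. Let $f$ be regular. Let $\mathcal T\subset[0,B]$ be finite, with $\min\mathcal T<b<\max\mathcal T$ and $\varphi(b-\min\mathcal T)<\infty$. Among the numbers $\varphi(b-t)$ with $t\in\mathcal T$, one is above $1$ and one is below $1$. Their average under suitable strictly positive weights is therefore $1$. By Section II and Lemma 1, there is an instance with risk values $\mathcal T$ whose solution has density $\varphi(b-L)$. It is called a *test instance* for $(\mathcal T,b)$.

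**Lemma 5.** *Let $f$ and $g$ be regular, and let $g$ emulate $f$. Let $\tau>0$ and $s_1,s_2\in\mathbb R$ satisfy $\max(s_1,s_2)+\tau<\dot f(\infty)$. There exist $t_1,t_2\ge0$, transformations $v_k$ with associated functions $F^k_t$, and reals $a_k,a_k'$ such that, for $i=1,2$ and $k\to\infty$,*
$$
F^k_{t_i}(a_k)\to\varphi(s_i),\qquad F^k_{t_i}(a_k')\to\varphi(s_i+\tau). \tag{15}
$$

*Proof:* Choose $b>\max(s_1,s_2,1)$ and $0<\kappa<\min(1,\dot f(\infty))$, and put $t_i=b-s_i$. For each $c\in\{b,b+\tau\}$, take a test instance for $(\{t_1,t_2,c-\kappa,c+1\},c)$. Let $B$ bound the risks of both instances, and let $v_k$ be a transformation for this $B$ and the tolerance $1/k$.

In each instance, the objective is lower semicontinuous on a compact simplex and has a unique minimizer. Hence $P_{v_k}$ converges to that minimizer. With $a_k$ and $a'_k$ the normalizers in the two instances, (6) gives (15). ∎

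**Lemma 6.** *Statement (c) of Theorem 1 holds.*

*Proof:* Let $g$ be quasi-logarithmic and emulate a regular $f$. By Lemma 4, $f$ is superlinear.

For $s,T\ge0$, inequality (3) gives $e^{T/C-1}\le\psi(s+T)/\psi(s)\le e^{CT+C^2}$. For $s<0$, it holds that $\psi(s)<1$ and $\psi(s+T)\le\psi(T)$. Hence, for all real $s$ and all $T\ge0$,
$$
e^{T/C-1}(\psi(s)-1)\le\psi(s+T)\le e^{CT+C^2}(\psi(s)+1).
$$
Integration over $u$ shows that every $F_t$, for every transformation, satisfies the same inequalities. Whenever $F_t(a)\ge2$, it follows that
$$
\frac TC-2\le\log\frac{F_t(a+T)}{F_t(a)}\le CT+C^2+1. \tag{16}
$$

Let $s_0=\dot f(3)$ and $\Delta_\tau(s)=\log(\varphi(s+\tau)/\varphi(s))$. Apply Lemma 5 with $s_1,s_2\ge s_0$. For large $k$, the difference $T=a_k'-a_k$ is positive and $F^k_{t_i}(a_k)\ge2$. Use the upper bound in (16) at $t_1$ and the lower bound at $t_2$, eliminate $T$, and pass to the limit. This gives
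$$
\Delta_\tau(s_1)\le C^2(\Delta_\tau(s_2)+4)\qquad\text{for all }s_1,s_2\ge s_0,\ \tau>0. \tag{17}
$$

With $\tau=1$ and $s_2=s_0$, inequality (17) shows that $\Delta_1$ is bounded on $[s_0,\infty)$. With $s_1=s_0$ and $\tau$ so large that $\Delta_\tau(s_0)\ge5C^2$, it shows that $\Delta_\tau\ge1$ there. Summing along arithmetic progressions bounds $\log\varphi(s')-\log\varphi(s)$ above and below by affine functions of $s'-s$ with positive slopes, for $s'\ge s\ge s_0$. After a change of the additive constants, these bounds hold for $s'\ge s\ge0$. Substituting $s=\dot f(x)$ and $s'=\dot f(y)$ shows that $f$ satisfies (3) with some constant.

For the relative entropy, $\psi(s)=e^s$, so $F_t(a')/F_t(a)=e^{a'-a}$ for all $t$. Lemma 5 with $s_2=0$ gives $\varphi(s+\tau)=\varphi(s)\varphi(\tau)$ for all real $s$ and all $\tau>0$. Thus $\varphi(s)=e^{cs}$ for some $c>0$, that is, $f=g/c$. ∎

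The same test instances show that the auxiliary coordinate cannot be omitted.

**Theorem 2.** *Let $f$ and $g$ be regular. Then $g$ emulates $f$ with transformations that do not depend on $u$ if and only if $g=cf$ for some $c>0$.*

*Proof:* If $g=cf$, take $v(t)=c\varepsilon\lfloor t/\varepsilon\rfloor$. By Lemma 1, $P_v$ exists on every bounded instance. It solves (4) for the risk rounded down to a multiple of $\varepsilon$, so it is an $\varepsilon$-solution.

Conversely, the transformations in Lemma 5 can be taken independent of $u$. Then $\dot g(F^k_t(a))=a-v_k(t)$ whenever $0<F_t^k(a)<\infty$. Let $G=\dot g\circ\varphi$ on the interval $(\dot f(0),\dot f(\infty))$. When all four arguments below lie in this interval, (15) gives
$$
G(s_1+\tau)-G(s_1)=\lim_k\,(a'_k-a_k)=G(s_2+\tau)-G(s_2).
$$
The continuous increasing function $G$ is therefore affine. Since $G(0)=0$, it follows that $\dot g=c\dot f$ with $c>0$. ∎

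### C. Unbounded Empirical Risks

For $g$ in Class I, the grid in Lemma 2 can be infinite. This makes a bound on the risk unnecessary for regular superlinear $f$.

**Theorem 3.** *Let $f$ and $g$ be regular, with $f$ superlinear and $g$ not superlinear. For all $\lambda,\varepsilon>0$, there is one bounded transformation $v$ with the following property. On every instance, $P_v$ exists, and it is within $\varepsilon$ in total variation of the solution to (4) whenever that solution exists.*

*Proof:* Choose $0<\eta\le\varepsilon/3$ with $\varphi(-1)+2\eta<1$. The function $\varphi$ is uniformly continuous on each half-line $(-\infty,c]$. Hence there is a sequence $-1=b_0<b_1<\cdots$ tending to infinity such that
$$
\varphi(b_{j+1}-t)-\varphi(b_j-t)\le\eta\qquad\text{for all }j\ge0,\ t\ge0.
$$
Put $w_0(t)=\varphi(b_0-t)$ and $w_j(t)=\varphi(b_j-t)-\varphi(b_{j-1}-t)$, so that $w_j(t)\le\varphi(b_j)$.

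Apply Lemma 2 to infinite sequences that satisfy $\sum_j\eta_j\varphi(b_j)\le\eta$ and $\sum_j\varphi(b_j)/Y_j\le1$. Let $-v(t,\cdot)$ equal $\dot g(y_j)$ with probability $w_j(t)/y_j$, and $\dot g(\eta)$ with the remaining probability. These values lie in the bounded interval $[\dot g(\eta),\dot g(\infty)]$. As in (12),
$$
\varphi(b_i-t)-\eta\le F_t(a_i)\le\varphi(b_i-t)+2\eta .
$$

The function $a\mapsto\int F_L(a)\,dQ$ is finite and continuous for $a<0$. It is below $1$ at $a_0$ and tends to infinity along the points $a_i$. Hence $P_v$ exists, with a normalizer in some interval $[a_i,a_{i+1}]$. Its density $p$ satisfies $|p-\varphi(b_i-L)|\le3\eta$.

Let $p^\star=\varphi(b-L)$ be the density of the solution to (4). The difference $\varphi(b_i-L)-p^\star$ has constant sign, so
$$
\int|\varphi(b_i-L)-p^\star|\,dQ=\Big|\int(\varphi(b_i-L)-p)\,dQ\Big|\le3\eta .
$$
Therefore $\frac12\int|p-p^\star|\,dQ\le3\eta\le\varepsilon$. ∎

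## V. Exact Equivalence via a Data-Independent Transformation

This section removes the tolerance. Let $g_\alpha$ be the generator with $\dot g_\alpha(x)=(x^{\alpha-1}-1)/(\alpha-1)$ for $\alpha\neq1$, and $\dot g_1(x)=\log x$. The $\chi^2$ generator is $2g_2$. The factor $2$ is immaterial, because multiplying $g$ and $v$ by the same positive constant does not change the solution to (5).

For a regular $f$ and $K>0$, define
$$
\Phi_K(r)=\varphi\big(-K^{-1}\log r\big),\qquad r>0 .
$$
This change of variable turns translations of $\varphi$ into dilations of $\Phi_K$.

**Lemma 7.** *Let $\lambda=1$, $\alpha>1$, and $\gamma=1/(\alpha-1)$. Let $f$ be regular with $B<\dot f(\infty)$. Suppose that, for some $K>0$ and some finite measure $m$ on a bounded interval $(0,\bar\rho\,]$,*
$$
\Phi_K(r)=\int(\rho-r)_+^\gamma\,dm(\rho)\qquad\text{for all }r\in[e^{-KB},e^{KB}]. \tag{18}
$$
*Then a bounded exact transformation exists for $g=g_\alpha$.*

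*Proof:* Here $\psi(s)=(1+s/\gamma)_+^\gamma$. Let $M$ be the total mass of $m$, let $X$ have law $m/M$, and put $c=M^{1/\gamma}e^{KB}$. For $t\in[0,B]$, let $X_t$ equal $e^{-Kt}X$ with probability $e^{-\gamma K(B-t)}$ and $0$ otherwise, the choice being independent of $X$. Give $v(t,\cdot)$ the law of $-\gamma cX_t$, and set $v=0$ for $t>B$.

On a $B$-bounded instance, the solution to (4) has density $\varphi(b-L)$ for some $b\in[0,B]$. Set $r=e^{-Kb}$ and $a=-\gamma(1+cr)$. For every $t\in[0,B]$,
$$
F_t(a)=c^\gamma\,\mathbb E(X_t-r)_+^\gamma=M\,\mathbb E(X-re^{Kt})_+^\gamma=\Phi_K(re^{Kt})=\varphi(b-t).
$$
Thus $a$ is a normalizer, and $P_v$ is the solution to (4). ∎

For $0<R<\infty$, consider the following condition on a regular generator $f$:

> $(\mathrm E_R)$ There is $K>0$ such that $e^{-K\dot f}$ is convex on $\{x>0:|\dot f(x)|<R\}$.

For $R\le\dot f(\infty)$, this convexity is equivalent to that of $\Phi_K$ on $(e^{-KR},e^{KR})$. The reason is that $\Phi_K$ is the inverse of the decreasing function $e^{-K\dot f}$, continued by zero if it reaches zero.

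**Theorem 4.** *Let $g(x)=(x-1)^2$ and let $f$ be regular.*

*(a) If $B/\lambda<R\le\dot f(\infty)$ and $(\mathrm E_R)$ holds, then a bounded exact transformation exists.*

*(b) If $B/\lambda\ge\dot f(\infty)$, then no exact transformation exists.*

*(c) Exact transformations exist for all $\lambda$ and $B$ if and only if $f$ is superlinear and satisfies $(\mathrm E_R)$ for every $R$.*

*Proof:* (a) The function $\Phi_K$ is convex on a neighborhood of $[e^{-KB},e^{KB}]$, and it is strictly decreasing where it is positive. Extend its restriction to this interval by the one-sided tangents at the endpoints, and take the positive part. The result is convex and Lipschitz on $[0,\infty)$ and vanishes for large $r$. Its distributional second derivative on $(0,\infty)$ is a measure $m$ that satisfies (18) with $\gamma=1$. Lemma 7 applies.

(b) Suppose that $v$ is exact. For $0<b<\dot f(\infty)$, a test instance for $(\{0,B\},b)$ has a normalizer $a$ with $F_0(a)=\varphi(b)$ and $F_B(a)<1$. The inequality bounds $a$ from above uniformly in $b$, so $F_0(a)\le\psi(a-\inf v)$ stays bounded. This contradicts $\varphi(b)\to\infty$ as $b\uparrow\dot f(\infty)$.

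(c) Sufficiency follows from (a), and the necessity of superlinearity from (b). To prove $(\mathrm E_R)$, take an exact transformation for $B=2R+3$.

For $b\in(0,B)$ and $t\in[0,B]$, consider a test instance for $(\{0,t,B\},b)$. Its normalizer satisfies $F_0(a)=\varphi(b)$. Since $F_0$ is strictly increasing where it is positive, this determines $a=A(b)$ independently of $t$. The function $A$ is strictly increasing, and
$$
F_t(A(b))=\varphi(b-t)\qquad\text{for all }b\in(0,B),\ t\in[0,B]. \tag{19}
$$

Choose $K>0$ such that
$$
A(R+2)-A(R+1)\ge e^{-K}\big(A(R+1)-A(R)\big). \tag{20}
$$
For an integer $N\ge1$, put $\delta=1/N$ and $d_j=A(R+(j+1)\delta)-A(R+j\delta)$ for $0\le j<2N$. There is an index $j\ge1$ with $d_j\ge e^{-K\delta}d_{j-1}$. Otherwise $d_{i+N}<e^{-K}d_i$ for all $i<N$, and summing over $i$ contradicts (20).

For this index $j$ and any $|s|\le R$, the number $t=R+j\delta-s$ lies in $[0,B]$. The function $F_t$ is convex, because $\psi(s)=(1+s/2)_+$ is convex. Comparing its slopes on two adjacent intervals and using (19) gives
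$$
\varphi(s+\delta)-\varphi(s)\ge\frac{d_j}{d_{j-1}}\big(\varphi(s)-\varphi(s-\delta)\big)\ge e^{-K\delta}\big(\varphi(s)-\varphi(s-\delta)\big).
$$
This says that the piecewise linear interpolant of $\Phi_K$ at the points $e^{-Ki\delta}$, with $i$ an integer and $|i\delta|\le R$, is convex. Letting $N\to\infty$ shows that $\Phi_K$ is convex on $(e^{-KR},e^{KR})$. ∎

Condition $(\mathrm E_R)$ holds for every $R$ when $\dot f$ is concave. This is the case for all six divergences studied in [4], which gives the next corollary.

**Corollary 3.** *Let $f$ generate the Kullback–Leibler, reverse relative entropy, Jeffreys, Hellinger, Jensen–Shannon, or $\chi^2$ divergence. An exact transformation for $g(x)=(x-1)^2$ exists if and only if $B<\lambda\dot f(\infty)$.*

In contrast, $f=g_3$ violates $(\mathrm E_1)$, since $e^{-Kx^2/2}$ is strictly concave near $0$. Hence the tolerance in Theorem 1 cannot be dropped in general.

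The following theorem identifies the $\alpha$-divergences that can replace $\chi^2$ for smooth $f$. Its proof uses the integral representation of multiply monotone functions, an idea due to Williamson [13].

**Theorem 5.** *Let $g=g_\alpha$. The following statements are equivalent.*

*(i) $\alpha>1$.*

*(ii) An exact transformation exists for every infinitely differentiable generator $f$ with $\ddot f>0$ and all $\lambda,B>0$ with $B<\lambda\min(\dot f(\infty),-\dot f(0))$.*

*Proof:* Assume (i), and fix an integer $k>\gamma=1/(\alpha-1)$. Condition (18) involves $\varphi$ only on $[-B,B]$. Modify $\varphi$ outside this interval so that $(\log\varphi)'$ is smooth and positive on $\mathbb R$ and equals $1$ outside a compact set. Then $\varphi^{(j)}/\varphi'$ is bounded for each $j\ge1$.

With $s=-K^{-1}\log r$ and $D=K^{-1}\,d/ds$, the chain rule gives
$$
(-r)^{k+1}\Phi_K^{(k+1)}(r)=D(D+1)\cdots(D+k)\,\varphi(s)=\frac{k!}{K}\,\varphi'(s)\big(1+O(1/K)\big),
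$$
uniformly in $s$. Fix $K$ large enough for this expression to be positive. For large $r$, the function $\Phi_K$ is a multiple of $r^{-1/K}$. Repeated integration by parts therefore yields, for $r\ge e^{-KB}$,
$$
\Phi_K(r)=\int(\rho-r)_+^k\,dm_1(\rho),\qquad dm_1(\rho)=\frac{(-1)^{k+1}}{k!}\,\Phi_K^{(k+1)}(\rho)\,d\rho, \tag{21}
$$
where $m_1$ is a positive measure on $[e^{-KB},\infty)$ with finite moments of orders $0,\dots,k$.

For $r\le e^{KB}$, the part of $m_1$ on $(e^{KB},\infty)$ enters (21) only through its moments of these orders. Richter's theorem [14] states that the integrals of finitely many integrable functions against a positive measure are reproduced by a positive measure on finitely many points of the same space. Thus $m_1$ can be replaced by a finite measure with bounded support, and (21) still holds on $[e^{-KB},e^{KB}]$.

Finally, the beta integral gives $x_+^k=c\int_0^\infty(x-w)_+^\gamma\,w^{k-\gamma-1}\,dw$ for a constant $c>0$. Restrict the measure $c\,w^{k-\gamma-1}\,dw\,dm_1(\rho)$ to $\{0<w<\rho\}$, and let $m$ be its image under $(\rho,w)\mapsto\rho-w$. This measure is finite, has bounded support, and satisfies (18). Lemma 7 proves (ii).

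Now let $\alpha\le1$. Define $f$ through $\varphi(s)=e^s$ for $s\le0$ and $\varphi(s)=e^s+e^{-1/s}$ for $s>0$. This generator satisfies the hypotheses of (ii) with $B=2$. Suppose that an exact transformation exists. For $b\in(0,2)$, let $A(b)$ be the normalizer in a test instance for $(\{0,1,2\},b)$. Then $F_t(A(b))=\varphi(b-t)$ for $t=0,1,2$, and $A$ is strictly increasing.

The function $\psi$ equals $e^s$ if $\alpha=1$, and $(1-(1-\alpha)s)^{-1/(1-\alpha)}$ if $\alpha<1$. It is holomorphic for $\operatorname{Re}s<\dot g(\infty)$ and satisfies $|\psi(s)|\le\psi(\operatorname{Re}s)$ there. By domination, $F_1$ and $F_2$ are holomorphic for $\operatorname{Re}a<A(7/4)$.

The equality $F_1=eF_2$ holds on the set $A([1/2,1])$, which has an accumulation point in this half-plane. It therefore also holds at $A(3/2)$. This gives $\varphi(1/2)=e\,\varphi(-1/2)=e^{1/2}$, a contradiction. ∎

The transformation can be simple, as the following example shows.

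**Example 1.** Let $f$ generate the relative entropy, let $g(x)=(x-1)^2$, and let $\lambda=1$. Define
$$
v(t,u)=2e^{B}\big(t+\xi(u)\big),\qquad
\xi(u)=\begin{cases}B+\log u,&u>e^{-2B},\\-B-1,&u\le e^{-2B}.\end{cases}
$$
Direct integration gives $e^B\int_0^1(s-\xi(u))_+\,du=e^s$ for $|s|\le B$. Hence $F_t(2e^Bb-2)=e^{b-t}$ for all $b,t\in[0,B]$. On every $B$-bounded instance, it follows that
$$
\frac{dP_v}{dQ}(\boldsymbol\theta)=\frac{\exp(-\mathsf L_{\boldsymbol z}(\boldsymbol\theta))}{\int\exp(-\mathsf L_{\boldsymbol z})\,dQ}.
$$
Thus the Gibbs measure is the marginal of a $\chi^2$-regularized solution whose risk is rescaled and perturbed by fixed additive noise. By Theorem 1(c), the two divergences cannot exchange roles, even approximately.

## VI. Conclusions

The equivalence of $f$-divergence regularizations has been extended from single instances to learning algorithms, in the sense that one transformation serves all datasets and reference measures. One auxiliary coordinate suffices, and it cannot be omitted. Outside the quasi-logarithmic family, the strictly convex differentiable regularizers form exactly two equivalence classes. The reverse relative entropy, Hellinger, and Jensen–Shannon divergences emulate every $f$-divergence, whereas the relative entropy emulates no regular generator other than its own multiples. The $\chi^2$-divergence achieves exact equivalence under an explicit necessary and sufficient condition.

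The emulation relation within Class III has not been fully determined. No computational saving is claimed, since the transformed problem has a normalizer of its own.
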